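# A Short Proof of the Threshold Equilibrium for Asymmetric Information Acquisition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the acquisition game of Singh and Kavitha. In it, $n$ agents control Poisson clocks at a linear cost to acquire $M$ ordered locks with non-negative rewards, and no agent sees the progress of the others. Singh and Kavitha show that one time threshold per lock gives a best response to arbitrary opponents, and that such thresholds form a Nash equilibrium. We derive both results, for all $n$ and $M$, from one integral identity and an $n$-step construction. No theorem on optimal control, Markov decision processes or concave games is needed. Their further assertion, that the game restricted to thresholds has only one equilibrium, is false for some parameters. We prove it under a condition that is necessary and sufficient. In the absence of explicitly described ties, we also show that every pure equilibrium of the unrestricted game agrees with the threshold equilibrium along the path of play.

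## I. Introduction

We study a race in which each agent observes only its own progress. It descends from the games of Altman [3], where agents compete for destinations in a social network under either full information or none. Kavitha, Maheshwari and Altman [2] introduced the version with local information. For two agents and at most two locks, they computed best responses to threshold strategies by solving Hamilton–Jacobi–Bellman (HJB) equations explicitly.

Singh and Kavitha [1] treated any number of agents and locks, with a reward for each lock. They showed that a best response (BR) to any strategy profile can be described by one time threshold per lock [1, Theorems 1 and 2]. They then identified a Nash equilibrium (NE) of this form [1, Theorems 6 and 7]. Their proof uses dynamic programming over function spaces, viscosity solutions and an existence theorem for optimal controls. It continues with a rearrangement of the controls, a gluing argument for different starting times, and Rosen's theorem on concave games [5]. We know of no other proof for general $n$ and $M$.

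Our proof rests on two observations. First, the amount by which a strategy falls short of an explicit value is a sum of integrals of non-negative terms. All best responses can be read off from these terms. Second, whether an agent stops at time $t$ depends only on what its opponents do before $t$. The equilibrium can therefore be built by letting the agents stop one at a time.

Several ingredients come from the earlier work. The recursion for the values and the equilibrium equations are those of [1]. So is the formula for the expected cost, which appears in the proof of [1, Lemma 1]. Verifying a candidate value by differentiating along a trajectory is a classical method [4], and it underlies the special cases solved in [2]. Thresholds are computed one after another, in a guessed order, in an example of [1, Section IV]. Our contribution is to apply the cost formula at the outset, to arbitrary controls. This removes the state variable of the HJB equation and reduces the verification to one identity. We also give a general construction of the equilibrium that replaces the concavity argument.

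One statement of [1] needs a correction. The equilibrium equations always have exactly one solution, but the threshold game can have other equilibria (Section V). Theorem 3 proves uniqueness in exactly the cases where it holds. No result of [1] or [2] is assumed below.

## II. Problem statement

We use the model of [1]. There are $n$ agents, $M$ ordered locks, a deadline $T>0$ and a cost factor $\nu>0$. Agent $i$ has a maximum rate $\beta^i>0$ and earns $c_k^i\ge 0$ for a successful contact with lock $k$.

**Information structure and state:** An agent observes its own contacts and whether they were successful. Let $\tau_k^i$ be its $k$-th contact time, with $\tau_0^i=0$. The agent *reaches* lock $k$, at time $\tau_{k-1}^i$, if its first $k-1$ contacts were successful and $\tau_{k-1}^i<T$. Its state $z_k^i$ records whether and when it reaches lock $k$.

**Actions and strategy:** An agent that reaches lock $k$ at time $t$ chooses a measurable *rate function* $a=a_k^i(\cdot\,;t):[t,T]\to[0,\beta^i]$. Its next contact time then satisfies
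$$P(\tau_k^i>s\mid z_k^i)=e^{-\bar a(s)},\qquad \bar a(s):=\int_t^s a(u)\,du .$$
A strategy specifies these functions for all $k$ and $t$, jointly measurably in $(s,t)$. As in [1], all strategies and equilibria are pure.

**Rewards/Costs:** The clocks of different agents are independent, and only the earliest contact with lock 1 succeeds. An agent that fails there stays silent, so the winner is unopposed at the later locks. Thus a contact with lock $k$ at time $s$ succeeds with probability
$$\eta_1^i(s)=e^{-\sum_{m\ne i}\bar a_1^m(s)},\qquad \eta_k^i(s)=1\quad(k\ge2).$$
If lock $k$ is reached at time $t$ and the rate function $a$ is used, the stage utility is
$$r_k^i=c_k^i\int_t^T\eta_k^i(s)\,a(s)e^{-\bar a(s)}ds-\nu\,E\big[\bar a(T\wedge\tau_k^i)\mid z_k^i\big].\tag{1}$$
If lock $k$ is not reached, then $r_k^i=0$.

**Game formulation:** Agent $i$ maximizes $\phi^i=\sum_{k=1}^M E[r_k^i]$. We call this the *original game*.

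### A. Important results

*Threshold policy:* For $\theta\in[0,T]$, the rate function $\Gamma_\theta$ equals the agent's maximum rate at times $s\le\theta$, and equals zero at times $s>\theta$.

*M-thresholds (MT) strategy:* The strategy $(\theta_1,\dots,\theta_M)$ uses $\Gamma_{\theta_k}$ at lock $k$, whatever the time at which that lock is reached.

Fix an agent and any strategies of its opponents, and drop the index $i$. Write $g^{\pm}=\max\{\pm g,0\}$. Starting from $\Upsilon_{M+1}\equiv0$, define for $k=M,\dots,1$ the *gain*, the *value* and the *threshold*:
$$g_k(t)=\eta_k(t)\big(c_k+\Upsilon_{k+1}(t)\big)-\nu,\tag{2}$$
$$\Upsilon_k(t)=\int_t^T g_k^+(s)\,\beta e^{-\beta(s-t)}ds,\qquad \theta_k=\inf\{t\in[0,T]:g_k(t)\le0\}.\tag{3}$$
Throughout, $\inf\emptyset:=T$. For $k\ge2$ these objects do not depend on the opponents.

*Sign rule:* A rate function $a$ obeys the sign rule for $g$ if, almost everywhere on its domain,
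$$a=\beta\ \text{ where } g>0,\qquad a=0\ \text{ where } g<0 .$$

**Theorem 1 [M-thresholds strategy].** *Against any strategy profile of the opponents, the following hold for every $k\le M$.*

1. *The gain $g_k$ is continuous and non-increasing. The value $\Upsilon_k$ is continuous, strictly decreasing on $[0,\theta_k]$, and zero on $[\theta_k,T]$.*
2. *An agent that reaches lock $k$ at time $t$ obtains expected utility at most $\Upsilon_k(t)$ from locks $k,\dots,M$. Equality holds if and only if, almost surely, it obeys the sign rule for $g_l$ at every lock $l\ge k$ that it reaches.*
3. *The MT-strategy $(\theta_1,\dots,\theta_M)$ attains this bound for every $t$. In particular, it is a best response.*

Theorem 1 contains Theorems 1 and 2 of [1], together with the formulas, optimality and monotonicity in its Theorem 6. It is proved in the next section. The equilibrium and the questions of uniqueness are treated in Theorems 2 and 3 of Section IV.

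## III. Best responses

We begin with a single lock.

**Lemma 1.** *Let $g$ be continuous and non-increasing on $[0,T]$. Define $\Upsilon$ and $\theta$ from $g$ as in (3), and put $D=g^+-\Upsilon$.*

1. *We have $D>0$ where $g>0$, and $D=0$ elsewhere. The function $\Upsilon$ is continuous, strictly decreasing on $[0,\theta]$, and zero on $[\theta,T]$.*
2. *For every rate function $a:[t,T]\to[0,\beta]$,*
$$\Upsilon(t)-\int_t^T g\,a\,e^{-\bar a}\,ds=\int_t^T\big[(\beta-a)D+a\,g^-\big]e^{-\bar a}\,ds.\tag{4}$$

The proof is a short calculation, given in the Appendix. Both terms in the bracket of (4) are non-negative. Hence the left side of (4) is non-negative, and it vanishes exactly when $a$ obeys the sign rule for $g$.

### A. Completing the proof of Theorem 1

Each $\eta_k$ is positive, continuous and non-increasing. If $\Upsilon_{k+1}$ is non-negative, continuous and non-increasing, then $g_k$ is continuous and non-increasing by (2). Lemma 1 then gives the stated properties of $\Upsilon_k$. So part 1 follows by backward induction.

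Now take any strategy. Suppose that it reaches lock $l$ at time $t$ and uses the rate function $a$ there. By Fubini's theorem,
$$E[\bar a(T\wedge\tau_l)\mid z_l]=\int_t^T a(s)\,P(\tau_l>s\mid z_l)\,ds=\int_t^T a\,e^{-\bar a}\,ds.\tag{5}$$
In words, the running cost is equivalent to a fee $\nu$ paid at the moment of contact.

Let $Y_l=\Upsilon_l(\tau_{l-1})$ if lock $l$ is reached, and $Y_l=0$ otherwise. Put $Y_{M+1}=0$. By (1), (2) and (5),
$$r_l+E[Y_{l+1}\mid z_l]=\int_t^T g_l\,a\,e^{-\bar a}\,ds=Y_l-\Delta_l,$$
where $\Delta_l\ge0$ is the quantity (4) for $g=g_l$. If lock $l$ is not reached, set $\Delta_l=0$, so that both outer expressions vanish. Taking conditional expectations and summing over $l\ge k$ gives
$$E\Big[\sum_{l\ge k}r_l\ \Big|\ z_k\Big]=Y_k-E\Big[\sum_{l\ge k}\Delta_l\ \Big|\ z_k\Big].$$
This proves part 2.

Finally, $g_l>0$ before $\theta_l$ and $g_l\le0$ after it. So $\Gamma_{\theta_l}$ obeys the sign rule for $g_l$ from every starting time, which proves part 3. ∎

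## IV. Reduced game

In the *reduced game*, every agent is restricted to MT-strategies. For $k\ge2$, let $\theta_k^{i*}$ be the threshold (3) of agent $i$. Fixing these thresholds, so that each agent chooses only its first one, gives the *one-dimensional game*. Both restricted strategy sets contain the best response of Theorem 1. Hence an NE of either restricted game is an NE of the original game.

Suppose the agents use first thresholds $x=(x^1,\dots,x^n)\in[0,T]^n$. The best response of agent $i$ in Theorem 1 then has first threshold
$$B^i(x)=\inf\Big\{t\in[0,T]:\big(c_1^i+\Upsilon_2^i(t)\big)\,e^{-\sum_{m\ne i}\beta^m(t\wedge x^m)}\le\nu\Big\}.$$
The equilibrium equations of [1, Theorem 7] are
$$x^i=B^i(x),\qquad i=1,\dots,n.\tag{6}$$

**Theorem 2 [Equilibrium].** *The system (6) has exactly one solution $(\theta_1^{1*},\dots,\theta_1^{n*})$. The profile $\pi^*$ of MT-strategies $(\theta_1^{i*},\dots,\theta_M^{i*})$ is an NE of the original game and of both restricted games.*

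**Proof.** Write $x\wedge t$ for the vector with entries $x^m\wedge t$. On $[0,t]$, the function defining $B^i(x)$ depends on $x$ only through $x\wedge t$. Since that function is continuous in time,
$$B^i(x)=t\ \text{ and }\ x\wedge t=y\wedge t\quad\Longrightarrow\quad B^i(y)=t.\tag{7}$$

To construct a solution, start from $x=(T,\dots,T)$ with all agents unmarked, and perform the following step $n$ times.

> Choose an unmarked agent $i$ for which $t=B^i(x)$ is smallest. Set $x^i=t$ and mark $i$.

A step at time $t$ leaves $x\wedge t$ unchanged. If an unmarked agent had $B^m<t$ after the step, then by (7) it had the same value before the step, contrary to the choice of $i$. So the chosen times are non-decreasing. Consequently $x\wedge t$ never changes again once $i$ is chosen at time $t$. By (7), the final vector satisfies $B^i(x)=t=x^i$, and so it solves (6).

Suppose $x\ne y$ are two solutions. Let $t$ be the least value of $x^i\wedge y^i$ over the indices with $x^i\ne y^i$, say $t=x^i<y^i$. Then $x\wedge t=y\wedge t$, and (7) gives $y^i=B^i(y)=t$, a contradiction.

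At $\pi^*$ every agent plays the best response of Theorem 1, so $\pi^*$ is an NE. ∎

An agent can have best responses other than the one selected by $B^i$. Uniqueness of the NE is therefore a separate question. Let $g_k^{i*}$ denote the gains at $\pi^*$. We say that agent $i$ has a *tie at lock $k$* if $\theta_k^{i*}<T$ and $g_k^{i*}(T)=0$. By monotonicity, its gain then vanishes on all of $[\theta_k^{i*},T]$. The condition $g_k^{i*}(T)=0$ reads
$$c_1^i\,e^{-\sum_{m\ne i}\beta^m\theta_1^{m*}}=\nu\quad\text{for }k=1,\qquad c_k^i=\nu\quad\text{for }k\ge2.$$
From now on we identify rate functions that agree almost everywhere.

**Theorem 3 [Uniqueness].**

1. *If agent $i$ has no tie at lock $k\ge2$, then $\Gamma_{\theta_k^{i*}}$ is its only optimal rate function at that lock, from any starting time.*
2. *If no agent has a tie at lock 1, then in every NE of the original game each agent $i$ uses $\Gamma_{\theta_1^{i*}}$ at lock 1. If there are no ties at all, every NE almost surely agrees with $\pi^*$ at each lock reached.*
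3. *The one-dimensional game has a unique NE if and only if no agent has a tie at lock 1. The reduced game has a unique NE if and only if there are no ties and $\theta_k^{i*}>0$ for all $i$ and all $k<M$.*

The positivity condition only excludes locks that are never reached, whose thresholds affect no utility. The proof is in Appendix R.

### Some examples

*Rewards above the cost.* Let $M\ge2$ and $c_k^i>\nu$ for all $i,k$. Then $\theta_k^{i*}=T$ for $k\ge2$, and $\theta_1^{i*}>0$. Each $\Upsilon_2^i$ is strictly decreasing on $[0,T]$, and hence so is $g_1^{i*}$. There are no ties, and $\pi^*$ is the only NE of the reduced game.

*Two agents and one lock.* Let $n=2$, $M=1$, and let both rewards equal $1>\nu$. Uniqueness among all strategies in this game was left open in [2, Section III-C]. Call the agents $i$ and $j$, and put $L=\log(1/\nu)$.

A tie for agent $i$ means that $\beta^j\theta_1^{j*}=L$ and $\theta_1^{i*}<T$. Equation (6) for $i$ then gives $\theta_1^{i*}=\theta_1^{j*}$, and equation (6) for $j$ gives $\beta^i\theta_1^{j*}=L$. Thus $\beta^i=\beta^j>L/T$. Conversely, if both rates equal $\beta>L/T$, then $(L/\beta,L/\beta)$ solves (6) and both agents have ties. By Theorem 3, the NE is unique among all pure strategies except when $\beta^i=\beta^j>L/T$.

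## V. A numerical example

The failure of unconditional uniqueness can be checked directly. Take $n=2$, $M=1$, $T=2$ and $\nu=1$. Give both agents maximum rate $1$ and reward $e$. By (1) and (5), the utility of threshold $x$ against threshold $y$ is
$$\int_0^x\big(e^{\,1-(s\wedge y)}-1\big)e^{-s}\,ds .$$
For any $y\ge1$, the integrand is positive before time 1 and non-positive afterwards, so $x=1$ is optimal. For $y=1$, the integrand vanishes on $[1,2]$, so every $x\in[1,2]$ is optimal.

Hence $(x,1)$ is an NE for every $x\in[1,2]$, although only $(1,1)$ solves (6). The step of [1] that fails here is the claim that the derivative in its equation (18) is strictly decreasing.

## Conclusions

Once the running cost is rewritten as a fee paid at contact, identity (4) determines all best responses in the game of [1]. One of them uses a single threshold per lock. The equilibrium thresholds for the first lock are then found in $n$ steps, in increasing order. Ties and unreached locks are the only sources of further equilibria in the reduced game.

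## Appendix

**Proof of Lemma 1.** Since $g^+$ is non-increasing, (3) gives
$$0\le\Upsilon(t)\le g^+(t)\big(1-e^{-\beta(T-t)}\big).$$
So $D>0$ where $g>0$, and $D=\Upsilon=0$ elsewhere. From (3) we also have $\Upsilon'=-\beta D$ and $\Upsilon(T)=0$. This proves part 1.

The function $\Upsilon e^{-\bar a}$ is absolutely continuous on $[t,T]$, with derivative $-(\beta D+a\Upsilon)e^{-\bar a}$ almost everywhere. It equals $\Upsilon(t)$ at $t$ and $0$ at $T$. Therefore
$$\Upsilon(t)=\int_t^T(\beta D+a\Upsilon)\,e^{-\bar a}\,ds .$$
Subtracting $\int_t^T g\,a\,e^{-\bar a}\,ds$ and using $\Upsilon-g=g^--D$ gives (4). ∎

## Appendix R: Reduced game

**Proof of Theorem 3.** For any agent, any opponents and any $t<u$,
$$g_k=0\text{ on }[t,u]\quad\Longrightarrow\quad \eta_k\text{ is constant on }[t,u]\ \text{ and }\ \Upsilon_{k+1}=0\text{ on }[t,T].\tag{8}$$
Indeed, on $[t,u]$ the non-increasing factors $\eta_k$ and $c_k+\Upsilon_{k+1}$ are positive and have constant product $\nu$. So both are constant there. By Theorem 1(1), $\Upsilon_{k+1}$ decreases strictly until it vanishes, and (8) follows.

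*Part 1.* Suppose $g_k^{i*}(u)=0$ for some $u>\theta_k^{i*}$. Then $g_k^{i*}=0$ on $[\theta_k^{i*},u]$. Since $\eta_k\equiv1$, (8) gives $g_k^{i*}(T)=0$, which is a tie. Without a tie, the gain is thus positive before $\theta_k^{i*}$ and negative after it. The sign rule then forces $\Gamma_{\theta_k^{i*}}$.

*Part 2.* Let $a^m$ and $g^m$ be the first-lock rates and gains at an NE, and let $a^{m*}$ and $g^{m*}$ be those at $\pi^*$. Both profiles obey the sign rule. Let $t$ be the largest time such that $a^m=a^{m*}$ almost everywhere on $[0,t]$ for all $m$. Suppose that $t<T$. We show that some agent has a tie at lock 1.

We have $g^m(t)=g^{m*}(t)$ for all $m$. If this number is non-zero, continuity and the sign rule make $a^m$ and $a^{m*}$ agree for a while beyond $t$. So there is an agent $i$ with $g^i(t)=0$ whose two rates differ on a subset of $(t,T]$ of positive measure. As $\theta_1^{i*}\le t$, we have $a^i>0$ on that subset. The sign rule gives $g^i(u)\ge0$ for some $u>t$, so $g^i=0$ on $[t,u]$.

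By (8), $\Upsilon_2^i=0$ on $[t,T]$, and every opponent $m$ has $a^m=0$ almost everywhere on $[t,u]$. The sign rule and continuity give $g^{m*}(t)=g^m(t)\le0$, so $\theta_1^{m*}\le t$. Hence both factors in $g^{i*}+\nu$ are constant on $[t,T]$, and $g^{i*}(T)=g^{i*}(t)=0$. Thus agent $i$ has a tie at lock 1.

The second assertion of part 2 now follows from part 1 and Theorem 1(2).

*Part 3, sufficiency.* An NE of either restricted game is an NE of the original game. So part 2 gives $\theta_1^i=\theta_1^{i*}$ for all $i$, which settles the one-dimensional game.

In the reduced game, suppose inductively that $\theta_l^i=\theta_l^{i*}>0$ for all $l<k$. If $\theta_k^i\ne\theta_k^{i*}$, then with positive probability agent $i$ reaches lock $k$ before time $\max\{\theta_k^i,\theta_k^{i*}\}$. From any such starting time, the two threshold policies differ on an interval. This contradicts part 2.

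*Part 3, necessity.* If $\theta_k^{i*}=0$ for some $k<M$, then agent $i$ never reaches lock $k+1$. Changing $\theta_{k+1}^i$ gives another NE of the reduced game.

If agent $i$ has a tie at lock $k$, raise its threshold for that lock to any value in $(\theta_k^{i*},T]$. Its gains are unchanged and it still obeys the sign rule, so it still plays a best response. For $k\ge2$ the opponents are unaffected. For $k=1$, (8) applied on $[\theta_1^{i*},T]$ shows that $\theta_1^{m*}\le\theta_1^{i*}$ for every $m$. By (7) with $t=\theta_1^{m*}$, the change leaves each $B^m$ as it was, so the opponents still play best responses. In both cases we obtain a continuum of equilibria. ∎
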